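\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Score}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\title[Exact recovery for seeded graph matching: a short proof]{A short proof of the exact recovery threshold for seeded graph matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem of matching two correlated stochastic block models when the correspondence is known for all but $n^{1-\alpha}$ vertices, with $\alpha\in(0,1)$. Fraiman and Nisenzon located the threshold for exact recovery at $\lambda s^2=1-\alpha$, where the parent graph has average degree about $\lambda\log n$ and each observed graph keeps an edge with probability $s$. Above the threshold, linear assignment, greedy matching and an $\ell_1$ linear program all succeed. Below it, recovery is impossible.

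We give a short, self-contained proof of this theorem. For the converse, we write the second graph as the union of a subgraph of the first and independent noise. This exposes an exact symmetry, so no likelihood has to be computed, and it shows that every estimator succeeds with probability $o(1)$. For achievability, we derive the correctness of all three algorithms from one inequality between neighbor counts.
\end{abstract}

\maketitle

\section{Introduction}

In graph matching one observes two networks on the same population, one of them with its labels scrambled, and tries to undo the scrambling. In the standard model, due to Pedarsani and Grossglauser~\cite{PG11}, each network keeps each edge of a random parent graph with probability $s$. For an Erd\H{o}s--R\'enyi parent of average degree $\lambda\log n$, Cullina and Kiyavash~\cite{CK16,CK17} showed that the threshold for exact recovery is $\lambda s^2=1$. The obstruction comes from isolated vertices in the intersection of the two graphs. R\'acz and Sridhar~\cite{RS21} established the same threshold for the stochastic block model (SBM), where the converse goes back to Cullina et al.~\cite{CSKM16}.

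\subsection{Seeded graph matching}

A seed is a vertex whose match is given in advance. Seeds suggest scoring a candidate pair by the number of seed neighbors its two vertices share, as in Yartseva and Grossglauser~\cite{YG13} and Korula and Lattanzi~\cite{KL14}. Lyzinski, Fishkind and Priebe~\cite{LFP14} observed that minimizing the disagreements between seeds and nonseeds is the linear assignment problem for these scores. For Erd\H{o}s--R\'enyi graphs, Zhang et al.~\cite{ZWWW} and Wang et al.~\cite{WZWW} found that the threshold is governed by the logarithm of the number of nonseeds. The latter paper reaches it with a two-stage thresholding algorithm when seeds are plentiful.

Fraiman and Nisenzon~\cite{FN26} treated the SBM with $n^{1-\alpha}$ nonseeds, $\alpha\in(0,1)$. Their main result has two parts. If $\lambda s^2<1-\alpha$, an equivariant estimator succeeds with probability at most $1/2+o(1)$. If $\lambda s^2>1-\alpha$, each of the three polynomial-time algorithms in Section~\ref{sec:alg} succeeds with probability $1-o(1)$.

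\subsection{Our contribution}

We reprove both parts, using no probabilistic tool beyond the inequalities of Markov and Chebyshev.

Theorem~\ref{th:lower} is the converse, with success probability $o(1)$ and for all estimators. The proof in~\cite{FN26} passes to a special subclass of the isolated vertices, estimates its size, and checks a conditional symmetry case by case. The shortest earlier method we know is that of~\cite{CK16}, carried out for the unseeded SBM in \cite[Section~3]{RS21}. It computes the posterior distribution, shows that permuting isolated vertices cannot lower it, and counts those vertices by the second moment method. We keep the count and replace the first two steps by a coupling (Lemma~\ref{lem:split}) under which the competing permutations are exactly equally likely. Building correlated variables from a shared part and independent noise is an old device; see~\cite{PPS96} for Bernoulli variables and~\cite{GML} for the correlated trees of sparse graph alignment. We do not know of an earlier use of it for this converse.

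Theorem~\ref{th:upper} is achievability. In~\cite{FN26} the three algorithms have three proofs: a union bound over permutations, a cycle decomposition, and a row-by-row descent through infeasible matrices. Here all three follow from the single inequality~\eqref{eq:gap}. Separating true from false scores by a threshold is standard (see~\cite{WZWW} and \cite[Lemma~7]{FN26}). We use a constant threshold, and one estimate then controls both the false scores and the edges between nonseeds. For the linear program, the idea that a linear seed term outweighs the rest of the objective is from \cite[Lemmas~5 and~6]{FN26}. Lemma~\ref{lem:lp} carries it out in one comparison.

\section{Setup and Notation}

We identify a graph with its edge set and with its adjacency matrix, and write $\pi(F)$ for the image of a graph $F$ under a permutation $\pi$. The norm $\|M\|_1=\sum_{i,j}|M_{ij}|$ is entrywise. The parameters $a,b>0$ and $s,\alpha\in[0,1]$ are fixed, $\lambda=(a+b)/2$, and $n$ is large and even.

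\begin{definition}[Seeded correlated SBM~\cite{FN26}]
Fix a partition of $[n]$ into communities $\C_1,\C_2$ of size $n/2$, and a seed set $\R$ with equally many vertices in each. The unrevealed set $\U=[n]\setminus\R$ has size $n^{1-\alpha}$, rounded up to an even integer.
\begin{enumerate}
\item The parent graph $G$ contains each pair $e$ independently with probability $p_e$, equal to $a\log n/n$ inside a community and $b\log n/n$ across.
\item The graphs $A$ and $B'$ each keep each edge of $G$ with probability $s$, all choices being independent.
\item An independent uniform permutation $\pi^*$ of $[n]$ is drawn, and $B=\pi^*(B')$.
\end{enumerate}
An estimator $\hat\pi$ receives $A$, $B$, the restriction of $\pi^*$ to $\R$, and the communities of the seeds. It achieves \textbf{exact recovery} if $\Prob{\hat\pi=\pi^*}=1-o(1)$.
\end{definition}

Throughout, we condition on $\pi^*|_\R$ and use it to rename the vertices of $B$ so that every seed is matched to itself. Then $\pi^*$ is independent of $(G,A,B')$ and uniform on the group $\Pi_\U$ of permutations fixing $\R$ pointwise. As the communities are fixed, an estimator is a possibly randomized function of $(A,B)$.

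\section{Description of the Algorithms}\label{sec:alg}

We recall Algorithms 1--3 of~\cite{FN26}. Ties may be broken arbitrarily. The first two use the scores
\[
\Score(u,v)=\sum_{r\in\R}A_{ur}B_{vr},\qquad u,v\in\U .
\]

\begin{algo}[Hungarian]\label{alg:hung}
Return a maximizer of $\sum_{u\in\U}\Score(u,\pi(u))$ over $\pi\in\Pi_\U$.
\end{algo}

\begin{algo}[Greedy]\label{alg:greedy}
Scan the pairs $(u,v)\in\U\times\U$ from highest score to lowest. Accept $u\mapsto v$ if $u$ is still free in $A$ and $v$ is still free in $B$.
\end{algo}

\begin{algo}[Linear program]\label{alg:lp}
Call an $n\times n$ matrix $D$ \emph{feasible} if it is doubly stochastic and $D_{rr}=1$ for all $r\in\R$. Find a feasible minimizer $D$ of
\[
f(D)=\|AD-DB\|_1 ,
\]
and round it by returning a maximizer of $\sum_{u\in\U}D_{u,\pi(u)}$ over $\pi\in\Pi_\U$.
\end{algo}

With slack variables $Y\ge\pm(AD-DB)$, minimizing $f$ is a linear program of polynomial size. The remaining steps are sorting and linear assignment, so all three algorithms run in polynomial time.

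\section{Proofs of the Main Results}

\subsection{Lower Bound: Splitting Off the Noise}

We first generate the model in a different order.

\begin{lemma}\label{lem:split}
The pair $(A,B')$ can be generated with $B'=H\cup N$, where
\begin{enumerate}
\item $H$ has independent edges, with probabilities $h_e\le s^2p_e$;
\item $N$ is independent of $(A,H)$, and its law is invariant under all permutations that preserve $\C_1$ and $\C_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $A$, the edges of $B'$ are independent. A pair $e$ lies in $B'$ with probability $s$ if $e\in A$, and otherwise with probability
\[
q_e=\frac{sp_e(1-s)}{1-sp_e}\le sp_e .
\]
Let $H$ keep each edge $e$ of $A$ independently with probability $t_e=(s-q_e)/(1-q_e)$, which lies in $[0,s]$. Independently of $(A,H)$, let $N$ contain each pair $e$ independently with probability $q_e$. Since $q_e+(1-q_e)t_e=s$, the graph $H\cup N$ has the required law given $A$. Finally, $h_e=sp_et_e\le s^2p_e$, and $q_e$ depends only on whether $e$ lies inside a community.
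\end{proof}

\begin{theorem}\label{th:lower}
Let $\alpha\in[0,1]$ and $\lambda s^2<1-\alpha$. Then every estimator satisfies $\Prob{\hat\pi=\pi^*}=o(1)$.
\end{theorem}

\begin{proof}
Draw $(A,H,N)$ as in Lemma~\ref{lem:split}, independently of $\pi^*$. Let $\I$ be the set of vertices of $\U\cap\C_1$ that are isolated in $H$, and condition on $(A,H)$. If $\tau$ permutes $\I$ and fixes all other vertices, then $\tau(B')=H\cup\tau(N)$ has the same law as $B'$. So for every $\pi\in\Pi_\U$, the law of $B$ is the same under $\pi^*=\pi\circ\tau$ as under $\pi^*=\pi$. As $\pi^*$ is uniform, its $|\I|!$ possible values $\pi\circ\tau$ are equally likely given $(A,H,B)$. No value can therefore have conditional probability above $1/|\I|!$, and
\[
\Prob{\hat\pi=\pi^*}\le\Ex{1/|\I|!}.
\]

It remains to show that $|\I|\to\infty$ in probability. A vertex $u$ is isolated in $H$ with probability
\[
\theta_u=\prod_{v\ne u}(1-h_{uv})
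\ge\Bigl(1-\frac{s^2a\log n}{n}\Bigr)^{n/2}\Bigl(1-\frac{s^2b\log n}{n}\Bigr)^{n/2}
\sim n^{-\lambda s^2}.
\]
Since $|\U\cap\C_1|\ge n^{1-\alpha}/2$, the mean $\mu=\Ex{|\I|}$ tends to infinity. Distinct vertices $u,v$ are both isolated with probability $\theta_u\theta_v/(1-h_{uv})$, and $\max_e h_e\to0$. Hence $\Var|\I|\le\mu+o(\mu^2)$, and Chebyshev's inequality gives $|\I|\ge\mu/2$ with probability $1-o(1)$.
\end{proof}

The converse in~\cite{FN26} concerns equivariant estimators, which in particular satisfy $\hat\pi(A,\tau(B))=\tau\circ\hat\pi(A,B)$ for $\tau\in\Pi_\U$. Such an estimator succeeds exactly when $\hat\pi(A,B')$ is the identity, whatever the value of $\pi^*$. For these estimators, Theorem~\ref{th:lower} thus also holds with $\pi^*$ fixed.

\subsection{Upper Bound: One Inequality for Three Algorithms}

For the analysis, we index each vertex of $B$ by its true match in $A$, so that $\pi^*$ is the identity and $B=B'$. For $u\in\U$, let $d(u)=\sum_{w\in\U}G_{uw}$. This bounds the number of unrevealed neighbors of $u$ in each of $A$ and $B$.

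\begin{lemma}\label{lem:gap}
Let $\alpha\in(0,1]$ and $\lambda s^2>1-\alpha$. With probability $1-o(1)$,
\begin{equation}\label{eq:gap}
\Score(u,u)>\Score(u,v)+d(u)\qquad\text{for all distinct }u,v\in\U .
\end{equation}
\end{lemma}

\begin{proof}
Fix an integer $k>2/\alpha$. We show that $k$ separates the two sides.

The right side is a sum of the indicators $A_{ur}B_{vr}$, $r\in\R$, and $G_{uw}$, $w\in\U$. They involve disjoint sets of vertex pairs and so are independent. With $p=\max_e p_e$, the sum has mean $m\le np^2+|\U|p=O(n^{-\alpha}\log^2n)$. A union bound over sets of $k$ indicators gives
\[
\Prob{\Score(u,v)+d(u)\ge k}\le m^k=o(n^{-2}).
\]

The left side is also a sum of independent indicators. Since $\R$ is balanced, its mean is $\nu=\lambda s^2(|\R|/n)\log n=\lambda s^2\log n-o(1)$. Markov's inequality with $z=1/\log n$ gives
\[
\Prob{\Score(u,u)\le k}\le z^{-k}\,\Ex{z^{\Score(u,u)}}\le z^{-k}e^{-(1-z)\nu}=O\bigl(n^{-\lambda s^2}\log^kn\bigr),
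\]
which is $o(1/|\U|)$. Now sum the first bound over pairs $u\neq v$ and the second over $u\in\U$.
\end{proof}

The next lemma is deterministic. It shows that the same gap controls the linear program. We write $I$ for the identity matrix.

\begin{lemma}\label{lem:lp}
Every feasible $D$ satisfies
\[
f(D)-f(I)\ \ge\ 4\sum_{\substack{u,v\in\U\\ u\ne v}}D_{uv}\bigl(\Score(u,u)-\Score(u,v)-d(u)\bigr).
\]
\end{lemma}

\begin{proof}
Below, $u,v$ range over $\U$ and $r$ over $\R$. The matrix $D$ is block diagonal, with the identity on $\R$, so the $\R\times\R$ block of $AD-DB$ does not depend on $D$. Since the rows and columns of $D$ sum to one, the two mixed blocks have entries
\begin{equation}\label{eq:mixed}
\begin{aligned}
(AD-DB)_{ur}&=\sum_vD_{uv}(A_{ur}-B_{vr}),\\
(AD-DB)_{rv}&=\sum_uD_{uv}(A_{ur}-B_{vr}).
\end{aligned}
\end{equation}
Neither sum has terms of opposite signs, because $A_{ur}\in\{0,1\}$ is constant in the first and $B_{vr}\in\{0,1\}$ is constant in the second. As $|x-y|=x+y-2xy$ for $x,y\in\{0,1\}$, the mixed blocks contribute to $f(D)$ exactly
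\[
2\sum_{u,v}D_{uv}\sum_r|A_{ur}-B_{vr}|
=2\sum_{u,r}(A_{ur}+B_{ur})-4\sum_{u,v}D_{uv}\Score(u,v).
\]
This exceeds their contribution to $f(I)$ by $4\sum_{u\ne v}D_{uv}(\Score(u,u)-\Score(u,v))$.

Passing from $I$ to $D$ adds $A_{\U,\U}E-EB_{\U,\U}$ to the $\U\times\U$ block, where $E=(D-I)_{\U,\U}$. Row $u$ and column $u$ of $E$ both have $\ell_1$ norm $2(1-D_{uu})$, while column $u$ of $A_{\U,\U}$ and row $u$ of $B_{\U,\U}$ each sum to at most $d(u)$. By the triangle inequality, the norm of this block drops by at most
\[
\|A_{\U,\U}E\|_1+\|EB_{\U,\U}\|_1\le4\sum_ud(u)(1-D_{uu})=4\sum_{u\ne v}D_{uv}\,d(u).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:upper}
Let $\alpha\in(0,1]$ and $\lambda s^2>1-\alpha$. With probability $1-o(1)$, Algorithms~\ref{alg:hung}, \ref{alg:greedy} and~\ref{alg:lp} all return $\pi^*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gap} we may assume~\eqref{eq:gap}. Each row of $\Score$ then has its unique maximum on the diagonal, so Algorithm~\ref{alg:hung} returns the identity.

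Suppose Algorithm~\ref{alg:greedy} accepts a pair $(u,v)$ with $u\ne v$, and take the first such pair. Until then only diagonal pairs were accepted, so $u$ was free in both graphs. But $(u,u)$ has a higher score, so it was scanned earlier and would have been accepted, a contradiction.

By Lemma~\ref{lem:lp} and~\eqref{eq:gap}, $f(D)>f(I)$ for every feasible $D\ne I$. So Algorithm~\ref{alg:lp} finds $D=I$, which rounds to the identity.
\end{proof}

\section{Discussion}

Theorems~\ref{th:lower} and~\ref{th:upper} together prove the main result of~\cite{FN26}. We close with two remarks.

\subsection{The unseeded endpoint}

The result is announced in~\cite{FN26} for $\alpha\in(0,1)$, but the numbered theorems there are printed with $\alpha\in[0,1]$. Our converse covers this whole range. For achievability, $\alpha=0$ has to be excluded. There are then no seeds and all scores vanish, so Algorithms~\ref{alg:hung} and~\ref{alg:greedy} can only guess.

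The optimality of $I$, on which both the proof in~\cite{FN26} and ours rest, also fails when $\alpha=0$ and $0<s<1$. The matrix with all entries $1/n$ has objective $n^{-1}\sum_{u,v}|\deg_A(u)-\deg_B(v)|$. Its expectation is $O(n\sqrt{\log n})$, since all degrees have the same mean and have variance $O(\log n)$. In contrast, $f(I)=\|A-B\|_1$ is of order $n\log n$ with high probability. We make no claim about the rounded solution in this case.

\subsection{The Frank--Wolfe variant}

Fraiman and Nisenzon also propose a Frank--Wolfe method, without a recovery guarantee \cite[Algorithm~4]{FN26}. With $A$ and $B$ in the roles they have in Algorithm~\ref{alg:lp}, step $t\ge0$ forms the entrywise sign matrix $W=\sgn(AD^{(t)}-D^{(t)}B)$. It then finds a feasible permutation matrix $P$ minimizing $\ell(P)=\langle W,AP-PB\rangle$ and sets $D^{(t+1)}=D^{(t)}+(P-D^{(t)})/(t+2)$. The last iterate is rounded as before.

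Start from the feasible matrix that is constant on $\U\times\U$. All iterates are then positive on that block. So in each sum in~\eqref{eq:mixed}, every nonzero difference $A_{ur}-B_{vr}$ has the sign of the corresponding entry of $W$. The mixed blocks therefore contribute the same amount to $\ell(D)$ as to $f(D)$, for every feasible $D$. Since $|W_{ij}|\le1$, the bound on the change in the $\U\times\U$ block applies too, and Lemma~\ref{lem:lp} holds with $\ell$ in place of $f$. On the event~\eqref{eq:gap}, every step thus chooses $P=I$, and rounding after one or more steps gives the identity. With this initialization, the fourth algorithm also achieves exact recovery under the hypotheses of Theorem~\ref{th:upper}.

\begin{thebibliography}{99}

\bibitem{CK16}
D.~Cullina and N.~Kiyavash.
Improved achievability and converse bounds for Erd\H{o}s--R\'enyi graph matching.
In \emph{Proc.\ ACM SIGMETRICS}, 2016. arXiv:1602.01042.

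\bibitem{CK17}
D.~Cullina and N.~Kiyavash.
Exact alignment recovery for correlated Erd\H{o}s--R\'enyi graphs.
arXiv:1711.06783, 2017.

\bibitem{CSKM16}
D.~Cullina, K.~Singhal, N.~Kiyavash, and P.~Mittal.
On the simultaneous preservation of privacy and community structure in anonymized networks.
arXiv preprint, 2016.

\bibitem{FN26}
N.~Fraiman and M.~Nisenzon.
Exact recovery for seeded graph matching.
arXiv:2602.06832, 2026.

\bibitem{GML}
L.~Ganassali, L.~Massouli\'e, and M.~Lelarge.
Correlation detection in trees for planted graph alignment.
In \emph{Proc.\ ITCS}, 2022.

\bibitem{KL14}
N.~Korula and S.~Lattanzi.
An efficient reconciliation algorithm for social networks.
\emph{Proc.\ VLDB Endowment}, 7(5), 2014.

\bibitem{LFP14}
V.~Lyzinski, D.~E. Fishkind, and C.~E. Priebe.
Seeded graph matching for correlated Erd\H{o}s--R\'enyi graphs.
\emph{J.\ Mach.\ Learn.\ Res.}, 15, 2014. arXiv:1304.7844.

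\bibitem{PPS96}
C.~G. Park, T.~Park, and D.~W. Shin.
A simple method for generating correlated binary variates.
\emph{Amer.\ Statist.}, 50(4), 1996.

\bibitem{PG11}
P.~Pedarsani and M.~Grossglauser.
On the privacy of anonymized networks.
In \emph{Proc.\ ACM SIGKDD}, 2011.

\bibitem{RS21}
M.~Z. R\'acz and A.~Sridhar.
Correlated stochastic block models: exact graph matching with applications to recovering communities.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2107.06767.

\bibitem{WZWW}
Z.~Wang, N.~Zhang, W.~Wang, and L.~Wang.
On the feasible region of efficient algorithms for attributed graph alignment.
arXiv:2201.10106, 2022.

\bibitem{YG13}
L.~Yartseva and M.~Grossglauser.
On the performance of percolation graph matching.
In \emph{Proc.\ ACM Conference on Online Social Networks}, 2013.

\bibitem{ZWWW}
N.~Zhang, Z.~Wang, W.~Wang, and L.~Wang.
Attributed graph alignment.
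arXiv:2102.00665, 2021.

\end{thebibliography}

\end{document}
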